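# When are the minimizers of a problem with deviating arguments smooth or analytic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hilbert's nineteenth problem for functionals of the form

$$\int_M f\big(x,u(\varphi_1(x)),\dots,u(\varphi_k(x)),\nabla u(\varphi_1(x)),\dots,\nabla u(\varphi_k(x))\big)\,dx .$$

Here $M$ is a closed manifold, the deviations $\varphi_i$ belong to a finitely generated group $\Gamma$ of diffeomorphisms, and $f$ is smooth, uniformly convex in the gradients, and satisfies quadratic growth conditions. In dimensions one and two we obtain two exact criteria. Elliptic regularity in Sobolev spaces holds for all these functionals if and only if derivatives grow subexponentially in $\Gamma$. For analytic data, all minimizers are analytic if and only if $\Gamma$ preserves an analytic Riemannian metric. On the circle and on an interval, all minimizers are smooth if and only if no element of $\Gamma$ has a hyperbolic fixed point. In dimension at least three, every nontrivial $\Gamma$ admits a smooth integrand with a scalar minimizer which is not $C^1$.

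**Mathematics Subject Classification.** 49N60, 34K40, 35R10, 37C85, 37E10.

**Keywords and phrases.** Functionals with deviating arguments, Euler-Lagrange equation, regularity, analyticity, groups of diffeomorphisms.

## 1. Introduction

Variational problems with memory or with nonlocal interaction lead to functionals in which the unknown and its gradient are evaluated at several points:

$$J(u)=\int_M f\big(x,u(\varphi_1(x)),\dots,u(\varphi_k(x)),\nabla u(\varphi_1(x)),\dots,\nabla u(\varphi_k(x))\big)\,dx,\qquad u\in H^1(M). \tag{1}$$

Here $M\subset\mathbb R^\nu$ is a closed connected manifold of dimension $d$ with the induced metric, and $u$ is scalar. The interval $[0,1]$ is treated in Section 5. The deviations $\varphi_i$ belong to a finitely generated group $\Gamma$ of smooth diffeomorphisms of $M$.

Write $z=(\eta,\xi)\in E=\mathbb R^k\times(\mathbb R^\nu)^k$ for the last arguments of $f$. We call $J$ a *regular $\Gamma$-functional* if it is given by an integrand $f\in C^\infty(M\times E)$ such that

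$$\partial^2_\xi f\ge\lambda I,\qquad \|\partial_z^2f\|\le\Lambda,\qquad |\nabla_x\partial_zf|\le\Lambda(1+|z|) \tag{2}$$

for some $\lambda,\Lambda>0$. We call it *quadratic* if $f$ is a polynomial of degree two in $z$, and *analytic* if $M$, the elements of $\Gamma$ and $f$ are real analytic.

Without deviations, minimizers of regular functionals are smooth, and they are analytic when the data are. This is the solution of Hilbert's nineteenth problem, completed by Morrey for $d=2$ and by De Giorgi and Nash in general (see [15]). Which deviations preserve these two conclusions?

Existence and necessary conditions for problems with deviating arguments are studied in [7, 9]. Samassi and Tahraoui [18] consider $\int_0^1f(x,u(\theta(x)),u'(\varphi(x)))\,dx$. They write its Euler-Lagrange equation as a nonlocal differential equation and, under suitable hypotheses, deduce that $u'$ is bounded [18, Cor. 3.1]. Their deviations need not be invertible, but only one of them acts on $u'$, so the principal part of the equation contains $u'$ at a single point. They also note that several deviations can be allowed in the equation. The principal part then couples the derivatives along a whole orbit, and their pointwise estimate is no longer available.

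Much is known about linear equations. Solutions may lose smoothness inside the domain [17, 21]. On a closed manifold, the ellipticity of an operator with shifts is independent of the Sobolev exponent for isometric actions, while it can depend on the exponent for dilations and Morse-Smale diffeomorphisms [2, 8, 19]. The weights in the trajectory symbol of [2, 19] already show that the growth of derivatives matters. For retarded equations, Nussbaum [16] proved analyticity of periodic solutions when the delays are constant. Mallet-Paret and Nussbaum [11] showed that it can fail for variable delays, depending on the dynamics of the delay map. We know of no earlier characterization of the groups for which regularity or analyticity holds for (1).

Fix a finite symmetric generating set $\Sigma$ of $\Gamma$ containing the identity, let $|\gamma|$ be the word length, and put

$$\chi(\Gamma)=\lim_{n\to\infty}\frac1n\log\max_{|\gamma|\le n}\|d\gamma\|_\infty\ \ge 0 . \tag{3}$$

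The condition $\chi(\Gamma)=0$ does not depend on $\Sigma$. It is the uniform subexponential growth of derivatives used in [5]. We prove the following, with no assumption on $\Gamma$ as an abstract group beyond finite generation.

* For $d\le2$, the Euler-Lagrange equations of all regular $\Gamma$-functionals gain two derivatives in every $H^s$, $s=0,1,\dots$, if and only if $\chi(\Gamma)=0$. All extremals are then smooth (Theorem 3.1).
* For $d\le2$ and analytic $M$ and $\Gamma$, all minimizers of all analytic regular $\Gamma$-functionals are analytic if and only if $\Gamma$ preserves an analytic Riemannian metric (Theorem 4.1).
* On the circle and on $[0,1]$, all extremals are smooth unless some element of $\Gamma$ has a hyperbolic fixed point. In that case some regular $\Gamma$-functional has a minimizer which is not Lipschitz (Theorem 5.1).
* For $d\ge3$, every nontrivial $\Gamma$ has a regular functional with a minimizer which is not $C^1$ (Theorem 6.1).

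Section 7 treats a single deviation. On the circle, analyticity of minimizers turns out to be equivalent to analytic linearizability of the deviation, which is a small divisor problem.

The positive results rest on one estimate, Proposition 2.1. It concerns the orthogonal projection onto the deviated gradients, and it uses an almost invariant metric only to measure the directions of differentiation. The ellipticity constants are therefore unaffected by the choice of that metric. We combine this estimate with an iteration in the manner of Koshelev [10], the exponent improvement of Meyers [13], and an equivariant form of Angenent's parameter trick [1].

Two points remain open. For $d=2$ and noncyclic $\Gamma$, we deduce $\chi(\Gamma)=0$ from Sobolev regularity, and we do not know whether smoothness for smooth data suffices. For $d\ge3$, our singular example has a smooth integrand, and we do not provide an analytic one.

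## 2. Euler-Lagrange equation of problem (1)

We write $\|\cdot\|_q$ and $\|\cdot\|_{s,q}$ for the norms of $L^q$ and $W^{s,q}$. All Sobolev orders are integers. Put

$$\mathsf ju=(u,\nabla u),\qquad Du=(\mathsf ju\circ\varphi_i)_{1\le i\le k}:M\to E .$$

Let $m_i>0$ be the Jacobian of $\varphi_i^{-1}$ and let $m=\sum m_i$. The $L^2$ adjoint of $D$ is $D^*F=\sum_i\mathsf j^*(m_i\,F_i\circ\varphi_i^{-1})$. Hence the operator

$$L=D^*D=-\operatorname{div}(m\nabla\,\cdot\,)+m$$

contains no deviation. It is an isomorphism from $W^{s+2,q}$ onto $W^{s,q}$ for $s\ge-1$ and $1<q<\infty$. Therefore $\Pi=DL^{-1}D^*$, which is the orthogonal projection of $L^2(M;E)$ onto $D(H^1)$, is bounded on $W^{s,q}$ for all $s\ge0$.

For $h\in L^2$ let $J_h(u)=J(u)-\int hu$. An *extremal* of $J_h$ is a solution $u\in H^1$ of $D^*\partial_zf(x,Du)=h$. Every minimizer is an extremal.

Choose $K>0$ so large that the Hessian in $z$ of $\tilde f=f+\frac K2|\eta|^2$ is at least $\frac\lambda2I$. Set $c=(\Lambda+K)^{-1}$ and $G(x,z)=z-c\,\partial_z\tilde f(x,z)$. Then

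$$\|\partial_zG\|\le\vartheta:=1-c\lambda/2<1,\qquad |G|+|\nabla_xG|\le C(1+|z|), \tag{4}$$

and the Euler-Lagrange equation becomes

$$Lu-D^*G(x,Du)=c\,(h+Kmu). \tag{5}$$

Thus $w=Du$ satisfies

$$w=\Pi\,G(x,w)+b, \tag{6}$$

where $b=c\,DL^{-1}(h+Kmu)$.

We first construct almost invariant metrics. Related results for cocycles over abelian and nilpotent groups are in [4]. The averaging below is the Binet-Legendre construction [12].

**Lemma 2.1.** *Assume $\chi(\Gamma)=0$. For every $\varepsilon>0$ there is a smooth Riemannian metric for which all the maps $\varphi_i^{\pm1}$ are $e^\varepsilon$-Lipschitz.*

*Proof.* Enlarge $\Sigma$ so that it contains these maps. For $\delta>0$ put
$$N_x(v)=\sup_\gamma e^{-\delta|\gamma|}|d\gamma_xv| .$$
Since $\chi(\Gamma)=0$, the supremum can be restricted to a fixed finite subset of $\Gamma$. So $N$ is a continuous field of norms, and its unit balls satisfy
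$$e^{-\delta}B_{\varphi(x)}\subset d\varphi_xB_x\subset e^\delta B_{\varphi(x)}\qquad(\varphi\in\Sigma).$$
For a covector $p$ at $x$, let $Q_x(p)$ be the mean value of $p(v)^2$ over $v\in B_x$. The inclusions give $Q_x(p\circ d\varphi_x)\le e^{(2d+2)\delta}Q_{\varphi(x)}(p)$ for every covector $p$ at $\varphi(x)$. Take $(d+1)\delta<\varepsilon$ and approximate the metric dual to $Q$ uniformly by a smooth one. $\square$

For a family $X=(X_1,\dots,X_r)$ of vector fields, $X^sw$ denotes the array of all derivatives $X_{a_1}\cdots X_{a_s}w$, with its Euclidean norm.

**Proposition 2.1.** *Assume $\chi(\Gamma)=0$, and let $s\ge1$ and $\kappa>1$. There exist a family $X$ spanning every tangent space and $q_0\in(2,4)$ such that*

$$\|X^s\Pi F\|_q\le\kappa\|X^sF\|_q+C\|F\|_{s-1,q} \tag{7}$$

*for $2\le q\le q_0$ and $F\in W^{s,q}(M;E)$. For $q=2$ the same holds for functions with values in $E\otimes\mathcal H$, where $\mathcal H$ is any Hilbert space.*

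*Proof.* Apply Lemma 2.1 with $e^{2s\varepsilon}<\kappa$. Using local orthonormal frames and a partition of unity by squares, choose $X$ so that $\iota_x:p\mapsto(p(X_a))_a$ is an isometric embedding of $T_x^*M$, with the new metric, into $\mathbb R^r$. For $\psi=\varphi_i^{\pm1}$ the chain rule gives
$$X(w\circ\psi)=A_\psi\,(Xw)\circ\psi,\qquad A_\psi(x)=\iota_x\,d\psi_x^{T}\,\iota_{\psi(x)}^*,\qquad\|A_\psi\|\le e^\varepsilon .$$
Let $\mathcal A$ and $\mathcal A'$ act on the $i$-th block of an array by $A_{\varphi_i}^{\otimes s}$ and $(A_{\varphi_i^{-1}}\circ\varphi_i)^{\otimes s}$ respectively. Both have pointwise norm at most $e^{s\varepsilon}$.

Put $v=L^{-1}D^*F$, so that $\|v\|_{s,q}\le C\|F\|_{s-1,q}$. The commutator of scalar differential operators of orders $s$ and $l$ has order at most $s+l-1$. Consequently
$$X^sDv=\mathcal A\,DX^sv+r_1,\qquad LX^sv=D^*(\mathcal A'X^sF)+r_2,$$
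with $\|r_1\|_q+\|r_2\|_{-1,q}\le C\|F\|_{s-1,q}$. Applying $DL^{-1}$ to the second identity and substituting in the first, we obtain

$$X^s\Pi=\mathcal A\,\Pi\,\mathcal A'X^s+\mathcal B, \tag{8}$$

where $\mathcal B:W^{s-1,q}\to L^q$ is bounded.

On arrays, $\Pi$ has norm one in $L^2$ and is bounded in $L^4$. By the Riesz-Thorin theorem its norm in $L^q$ is at most $\kappa e^{-2s\varepsilon}$ for $q\geq 2$ close to $2$. This gives (7). For $q=2$, we may tensor (8) with the identity of $\mathcal H$ without changing any operator norm. $\square$

The next lemma will be used to build examples. It allows convexity to be moved from one deviated argument to another.

**Lemma 2.2.** *Let $f$ be smooth and satisfy the last two inequalities of (2). Suppose that*
$$\partial_\xi^2f(x,z)(\zeta,\zeta)\ge\sum_ia_i(x)|\zeta_i|^2\quad\text{whenever }\zeta_i\in T_{\varphi_i(x)}M,$$
*where the $a_i$ are smooth and $a=\sum_im_i\,a_i\circ\varphi_i^{-1}>0$. Then $J$ is regular. The new integrand is quadratic if $f$ is, and analytic if all the data are.*

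*Proof.* Split $\xi_i$ into its parts $\xi_i^\top$ and $\xi_i^\perp$, tangent and normal to $M$ at $\varphi_i(x)$. The integrand
$$f(x,\eta,\xi^\top)+\frac12\sum_i\Big[\Big(\frac am\circ\varphi_i-a_i\Big)|\xi_i^\top|^2+|\xi_i^\perp|^2\Big]$$
satisfies (2). After a change of variables, the added terms contribute $\frac12\int(a-a)|\nabla u|^2=0$ to $J$. $\square$

Given a finite set $\Phi\subset\Gamma$, put $Tu=\sum_{\varphi\in\Phi}u\circ\varphi$ and consider

$$J^{\rho,g}(u)=\|u-\rho Tu-g\|_{H^1}^2 . \tag{9}$$

Its deviations are $\varphi_1=\mathrm{id}$ and the elements of $\Phi$. For smooth $g$ and small $\rho$, Lemma 2.2 applies with $a_1=1$ and $a_i=-C\rho^2$ for $i\ge2$.

Fix $\rho_0\in(0,1)$ such that it applies for $0\le\rho\le\rho_0$, and such that $4\rho_0\|T\|\le1$ on $H^1$, on $L^2$ and on $C(M)$. For these $\rho$, the functional (9) is regular and quadratic, and it is analytic when $M$, $\Gamma$ and $g$ are. Its unique minimizer is

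$$R_\rho g=\sum_{n\ge0}\rho^nT^ng. \tag{10}$$

## 3. Application to the regularity of extremals

**Proposition 3.1.** *Let $d\le2$, $\chi(\Gamma)=0$, $s\ge1$, and let $b$ be any element of $H^s(M;E)$. Then (6) has a unique solution in $L^2$, and this solution belongs to $H^s$.*

*Proof.* Put $w_0=0$ and $w_{n+1}=\Pi G(x,w_n)+b$. By (4) this iteration is a contraction in $L^2$, so $w_n$ converges to the unique solution. Each $w_n$ belongs to $H^s$: this follows from (4) if $s=1$, and from $s>d/2$ if $s\geq 2$. It suffices to bound the sequence in $H^s$.

Fix $\kappa>1$ with $\kappa\vartheta<1$. For $1\le\sigma\le s$, take the family $X$ given by Proposition 2.1 for the order $\sigma$, and write
$$X^\sigma\big(G(x,w_n)\big)=\partial_zG(x,w_n)\,X^\sigma w_n+r_n .$$
If $2\le q\le q_0$ and $H^s\subset W^{\sigma,q}$, then (7) yields
$$\|X^\sigma w_{n+1}\|_q\le\kappa\vartheta\|X^\sigma w_n\|_q+C(1+e_n),\qquad e_n=\|r_n\|_q+\|G(x,w_n)\|_{\sigma-1,q}.$$
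Also $\|w\|_{\sigma,q}\le C(\|X^\sigma w\|_q+\|w\|_2)$. Hence $(w_n)$ is bounded in $W^{\sigma,q}$ provided that, for every $\delta>0$,

$$e_n\le\delta\|w_n\|_{\sigma,q}+C_\delta\quad\text{for all }n. \tag{11}$$

We verify (11) in three steps.

**First step.** Let $\sigma=1$. Take $q=2$ if $s=1$, and $q=q_0$ if $s\ge2$. By (4), $e_n\le C(1+\|w_n\|_q)$. So (11) follows from the $L^2$ bound and the compactness of $W^{1,q}\subset L^q$. This settles the case $s=1$. For $s\ge2$, it bounds $(w_n)$ in $W^{1,p}$ for some $p\in(2,4)$, and hence in $L^\infty$.

**Second step.** Let $\sigma=2$ and $q=2$. The $L^\infty$ bound gives $|r_n|\le C(1+|\nabla w_n|^2)$. For $d\le2$ we have the Gagliardo-Nirenberg inequality
$$\|\nabla w\|_4^2\le C\|\nabla w\|_p^{p/2}\,\|w\|_{2,2}^{2-p/2}.$$
Since $2-p/2<1$, we obtain (11).

**Third step.** Let $\sigma\ge3$ and $q=2$, and assume that $(w_n)$ is bounded in $H^{\sigma-1}$. Then so is $G(x,w_n)$.

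The remainder $r_n$ is a sum, with bounded coefficients, of products of derivatives of $w_n$. In each product the orders are at most $\sigma-1$ and their sum is at most $\sigma$. So at most one factor has order $\sigma-1$, and the others are bounded in every $L^t$ with $t<\infty$. Hence $e_n\le C(1+\|w_n\|_{\sigma-1,4})$. The embedding $H^\sigma\subset W^{\sigma-1,4}$ is compact, and (11) follows. $\square$

**Theorem 3.1.** *Let $d\le2$. The following are equivalent.*

(i) *$\chi(\Gamma)=0$.*

(ii) *For every regular $\Gamma$-functional $J$, every $s\ge0$ and every $h\in H^s$, all extremals of $J_h$ belong to $H^{s+2}$.*

(iii) *The same conclusion holds for the minimizers of $J_h$, for every quadratic regular $\Gamma$-functional $J$.*

*When they hold, all extremals of all regular $\Gamma$-functionals are smooth.*

*Proof.* Assume (i), and let $u$ be an extremal. If $u\in H^t$ with $1\le t\le s+1$, then $b=cDL^{-1}(h+Kmu)\in H^t$. Proposition 3.1 gives $Du\in H^t$, that is, $u\in H^{t+1}$. Induction on $t$ proves (ii), and (ii) clearly implies (iii).

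Assume (iii), and take $\Phi=\Sigma$ and $\rho=\rho_0$ in (9). For $g\in H^s$ with $s\ge2$, we have
$$J^{\rho_0,g}(u)=J^{\rho_0,0}(u)-\int hu+\text{const},\qquad h=2(1-\rho_0T^*)(1-\Delta)g\in H^{s-2}.$$
So $R=R_{\rho_0}$ maps $H^s$ into itself, and it is bounded there by the closed graph theorem. By (10),
$$Rg=\sum_{\gamma\in\Gamma}c_\gamma\,g\circ\gamma,\qquad c_\gamma\ge\rho_0^{|\gamma|},\qquad\sum_\gamma c_\gamma<\infty .$$

Let $x$ lie outside the boundaries of the countably many closed sets $\{\gamma=\gamma'\}$. Such points are dense, by Baire's theorem. Two elements of $\Gamma$ which agree at $x$ then agree near $x$.

Fix $\gamma\in\Gamma$ and a nonzero radial function $\psi\in C_c^\infty(\mathbb R^d)$. In normal coordinates centred at $\gamma(x)$ put $g_\delta=\psi(\cdot/\delta)$, and let $v_\delta(\zeta)=(Rg_\delta)(\exp_x\delta\zeta)$. By dominated convergence in the sum, as $\delta\to0$,
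$$v_\delta(\zeta)\to c'\,\psi(d\gamma_x\zeta)\quad\text{boundedly},\qquad c'=\sum_{\gamma'(x)=\gamma(x)}c_{\gamma'}\ge\rho_0^{|\gamma|}.$$

On any fixed ball and for small $\delta$, we have $\|\nabla^sv_\delta\|_2\le C\delta^{s-d/2}\|Rg_\delta\|_{s,2}\le C_s$. The constant does not depend on $x$, $\gamma$ or the ball, and the bound passes to the limit. Differentiating $s$ times in the direction most expanded by $d\gamma_x$, we get
$$\rho_0^{|\gamma|}\,\|d\gamma_x\|^s\,|\det d\gamma_x|^{-1/2}\le C_s' .$$
By density, $\|d\gamma\|_\infty^{s-d/2}\le C_s'\rho_0^{-|\gamma|}$. Hence $(s-d/2)\chi(\Gamma)\le\log(1/\rho_0)$ for every $s\ge2$, and (i) follows. $\square$

## 4. Analyticity of extremals

**Theorem 4.1.** *Let $d\le2$, and let $M$ and the elements of $\Gamma$ be analytic. The following are equivalent.*

(i) *$\Gamma$ preserves an analytic Riemannian metric on $M$.*

(ii) *All extremals of all analytic regular $\Gamma$-functionals are analytic.*

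(iii) *All minimizers of all quadratic analytic regular $\Gamma$-functionals are analytic.*

It is clear that (ii) implies (iii). We prove the other two implications separately.

### 4.1. An invariant metric is sufficient

Assume (i), and let $u$ be an extremal. Then $\chi(\Gamma)=0$, so $u$ is smooth by Theorem 3.1. A single flow need not commute with the deviations. We therefore move $u$ simultaneously along a family of flows which is permuted by $\Gamma$.

**First step.** Consider the Laplacian of the invariant metric. Let $V$ be the span of the gradients, for that metric, of its eigenfunctions with eigenvalue below a large bound. This is a finite-dimensional space of analytic vector fields. It spans every tangent space, since finite sums of eigenfunctions are dense in $C^1(M)$. The group $\Gamma$ acts on $V$ by push-forward, and the action is orthogonal for the $L^2$ product of the invariant metric.

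Let $B$ be the unit ball of $V$ and $\Psi_\tau$ the time-one flow of $\tau\in V$. Then $\gamma\circ\Psi_\tau=\Psi_{\gamma_*\tau}\circ\gamma$.

Put $\mathcal H=H^\ell(B)$ with $\ell>\frac12\dim V$, with a norm invariant under orthogonal maps, and let $\mathcal H^s=H^s(M;\mathcal H)$. The space $\mathcal H^2$ is a Banach algebra embedded in $C(M\times\bar B)$. For a function $w$ on $M$ and $t\in\mathbb R$, define
$$w_t(x,\tau)=w(\Psi_{t\tau}x),\qquad (x,\tau)\in M\times B.$$

The left side of (5) is built from three kinds of operations, which transform as follows.

* For an analytic differential operator $P$, we have $(Pw)_t=P_tw_t$. Here $P_t$ is a differential operator in $x$ of the same order, its coefficients are analytic in $(t,x,\tau)$, and $P_0=P$.
* For $\gamma\in\Gamma$, we have $(w\circ\gamma)_t=\pi_\gamma(w_t\circ\gamma)$, where $(\pi_\gamma a)(\tau)=a(\gamma_*\tau)$. The operator $\pi_\gamma$ is unitary on $\mathcal H$ and does not depend on $t$.
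* Finally, $\big(G(\cdot,w)\big)_t=G(\Psi_{t\tau}x,w_t)$.

The map $(t,W)\mapsto G(\Psi_{t\tau}x,W)$ is analytic near $(0,Du)$ in $\mathbb R\times(E\otimes\mathcal H^2)$. Indeed, by Cauchy's estimates, its Taylor coefficients in $(t,W-Du)$ are functions of $(x,\tau)$ whose $C^{\ell+2}$ norms grow at most geometrically. So the Taylor series converges in the Banach algebra.

Making these substitutions in (5), with $h=0$, we obtain a map $\mathcal F$ with values in $\mathcal H^1$, analytic near $(0,u)$ in $\mathbb R\times\mathcal H^3$, such that

$$\mathcal F(t,u_t)=Y_t:=cK\,m_tu_t . \tag{12}$$

**Second step.** Let $\pi$ act on the $i$-th block of $E\otimes\mathcal H$ by $\pi_{\varphi_i}$. Since $u$ does not depend on $\tau$,
$$\partial_U\mathcal F(0,u)=L-D^*AD,\qquad A(x)=\pi^{-1}\big(\partial_zG(x,Du(x))\otimes I\big)\pi .$$
The function $A$ is smooth and $\|A(x)\|\le\vartheta$. We claim that $L-D^*AD$ is an isomorphism from $\mathcal H^3$ onto $\mathcal H^1$.

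Given $Y\in\mathcal H^1$, the equation $LU-D^*ADU=Y$ is equivalent to
$$W=\Pi AW+DL^{-1}Y,\qquad U=L^{-1}(D^*AW+Y).$$
The first equation has a unique solution in $L^2$, the limit of the iterates $W_n$ starting from zero. Proposition 2.1, with $\kappa\vartheta<1$, gives
$$\|X^2W_{n+1}\|_2\le\kappa\vartheta\|X^2W_n\|_2+C(1+\|W_n\|_{1,2}).$$
The inequality $\|W\|_{1,2}\le\delta\|X^2W\|_2+C_\delta\|W\|_2$ holds for Hilbert-valued functions. So the iterates are bounded in $H^2$, and $U\in\mathcal H^3$. This proves the claim.

**Third step.** Since $u$ is smooth, $t\mapsto u_t$ is a smooth curve in $\mathcal H^3$. By (12) and the analytic implicit function theorem, $u_t=\mathcal S(t,Y_t)$ for small $t$. Here $\mathcal S$ is analytic near $(0,Y_0)$ in $\mathbb R\times\mathcal H^1$, with values in $\mathcal H^3$.

The group property of the flow gives $\partial_tw_t=\mathcal Tw_t$, where $\mathcal TW(x,\tau)=d_xW(x,\tau)\,\tau(x)$. The operator $\mathcal T$ is bounded from $\mathcal H^3$ to $\mathcal H^1$. Hence
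$$\frac{d}{dt}Y_t=cK\,\mathcal T\big(m_t\,\mathcal S(t,Y_t)\big).$$
This is an ordinary differential equation in $\mathcal H^1$ with analytic right side. Therefore $Y_t$, and with it $u_t$, is analytic in $t$ near $0$.

It follows that $u(\Psi_{t\tau}x)=\sum_nt^nU_n(x,\tau)$ for small $t$, with $|U_n|\le C^{n+1}$ on $M\times B$. Here $U_n(x,\tau)=(\tau^nu)(x)/n!$ is a homogeneous polynomial of degree $n$ in $\tau$. By polarization, a bound of the same form holds on the complex unit ball. So $\tau\mapsto u(\Psi_\tau x)$ is analytic near $0$. Since $\tau\mapsto\Psi_\tau x$ is an analytic submersion at $0$, the function $u$ is analytic near $x$. This proves (ii). $\square$

### 4.2. An invariant metric is necessary

We need a classical form of the two-constants theorem.

**Lemma 4.1.** *For every $\alpha>0$ there is $\omega>0$ with the following property. Let $F$ be holomorphic with $|F|\le1$ in $\{|\rho|<2\rho_0\}$. If $|F|\le\delta\le1$ on a subset of $[0,\rho_0]$ of measure at least $\alpha\rho_0$, then $|F|\le\delta^\omega$ in $\{|\rho|\le\rho_0\}$.*

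*Proof.* If $F\not\equiv0$, then $v=-\log|F|$ is the sum of a Green potential and a nonnegative harmonic function. Harnack's inequality and the integrability of the logarithm on a segment give $\int_0^{\rho_0}v\le C\rho_0\,v(\rho)$ for $|\rho|\le\rho_0$. Take $\omega=\alpha/C$. $\square$

Let $(\phi_l)$ be an orthonormal basis of $L^2(M)$ with $(1-\Delta)\phi_l=\mu_l^2\phi_l$ and $\mu_l\geq1$. Put
$$[v]_\sigma=\sup_le^{\sigma\mu_l}|\langle v,\phi_l\rangle| .$$
By Seeley's theorem [20], a function $v\in L^2$ is analytic if and only if $[v]_\sigma<\infty$ for some $\sigma>0$. Now assume (iii), and take $\Phi=\Sigma$ in (9).

**First step.** Compose each $\varphi\in\Sigma$ with the nearest-point projection onto $M$. The resulting maps extend holomorphically to a neighbourhood of $M$ in $\mathbb C^\nu$. A compact subset of $\mathbb R^\nu$ is polynomially convex, so this neighbourhood contains a compact polynomially convex neighbourhood $Z$ of $M$. Let $\mathcal P$ be the closure of the holomorphic polynomials in $C(Z)$.

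By (iii), applied to real and imaginary parts, $R_\rho g$ is analytic for all $(\rho,g)\in[0,\rho_0]\times\mathcal P$. So this product is covered by the closed sets $\{[R_\rho g]_{1/n}\le n\}$. By Baire's theorem and linearity in $g$, there are $\sigma>0$ and an interval $I\subset[0,\rho_0]$ such that $[R_\rho g]_\sigma\le C\|g\|_{\mathcal P}$ for $\rho\in I$.

The functions $\rho\mapsto\langle R_\rho g,\phi_l\rangle$ are holomorphic and bounded by $C\|g\|_{\mathcal P}$ for $|\rho|<2\rho_0$. Lemma 4.1 and Cauchy's estimates give
$$[T^ng]_{\omega\sigma}\le C\rho_0^{-n}\|g\|_{\mathcal P}.$$

Let $(\Omega_n)$ be a decreasing basis of connected neighbourhoods of $M$ in its complexification in $\mathbb C^\nu$. Consider the functions which extend holomorphically to $\Omega_n$ with modulus at most $n$. In the Banach space with norm $[\,\cdot\,]_{\omega\sigma}$ they form a convex symmetric set, which is closed by Montel's theorem. These sets cover the space. A second application of Baire's theorem gives one connected neighbourhood $\Omega\subset Z$ to which all the $T^ng$ extend, with

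$$\sup_\Omega|T^ng|\le C\rho_0^{-n}\|g\|_{\mathcal P}\qquad(n\ge0,\ g\in\mathcal P). \tag{13}$$

**Second step.** We show by induction that every word of length $n$ in $\Sigma$ extends to a holomorphic map from $\Omega$ into $Z$. This is clear for $n=0$. If it holds for $n-1$, then all words of length $n$ extend to holomorphic maps $\Omega\to\mathbb C^\nu$. For a polynomial $p$, the extension of $T^np$ is the sum of the functions $p\circ\gamma$ over these words.

Suppose that $\zeta=\gamma(y)\notin Z$ for one such word and some $y\in\Omega$. Choose a polynomial $p$ with $p(\zeta)=1>\sup_Z|p|$. Choose another polynomial $\tilde p$ which equals $1$ at $\zeta$ and vanishes at the other images of $y$ under words of length $n$. Then $T^n(p^N\tilde p)(y)\ge1$ for all $N$, while $\|p^N\tilde p\|_{\mathcal P}\to0$. This contradicts (13).

**Third step.** We have shown that $\Gamma$ is a bounded family of holomorphic maps on $\Omega$. In particular it is equicontinuous on $M$, and its closure $\bar\Gamma$ in $C(M,M)$ is a compact group. By Montel's theorem and uniqueness of analytic continuation, each element of $\bar\Gamma$ extends holomorphically to $\Omega$. The extension depends continuously on the element, for locally uniform convergence.

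Average the pull-backs $\sum_{a=1}^\nu d\gamma_a\otimes d\gamma_a$ of the induced metric with respect to the Haar measure of $\bar\Gamma$. The result is a $\Gamma$-invariant Riemannian metric which extends holomorphically to $\Omega$. This proves (i). $\square$

## 5. Problems on the circle and on an interval

In this section $M$ is a circle or the interval $[0,1]$. In the second case $J$ is defined on $H_0^1(0,1)$, with the boundary conditions of [18]. A fixed point $x_0$ of $\gamma$ is *hyperbolic* if $|\gamma'(x_0)|\ne1$; it may be an endpoint.

The next lemma is a standard closing argument, based on Pliss times and related to Sacksteder's theorem (see [6] for such arguments).

**Lemma 5.1.** *If $\chi=\chi(\Gamma)>0$, then some element of $\Gamma$ has a hyperbolic fixed point.*

*Proof.* By submultiplicativity and passage to inverses, for each $n$ there are $\psi_1,\dots,\psi_n\in\Sigma$ and $x_0\in M$ with $|(\psi_n\cdots\psi_1)'(x_0)|\le e^{-\chi n}$. Put
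$$x_j=\psi_j(x_{j-1}),\qquad a_j=\log|(\psi_j\cdots\psi_1)'(x_0)|+\chi j/2 .$$
Then $a_0=0$, $a_n\le-\chi n/2$, and $|a_{j+1}-a_j|\le C_0$ with $C_0$ independent of $n$.

Call $j$ good if $a_l\le a_j$ for $j\le l\le n$. For each $y\in(a_n,0]$, the last $j$ with $a_j\ge y$ is good and satisfies $a_j<y+C_0$. So there are at least $\chi n/(2C_0)$ good indices.

Choose a small $\delta>0$ such that, for $\psi\in\Sigma$, the values of $\log|\psi'|$ at points within distance $\delta$ differ by at most $\chi/4$. Let $j$ be good, and let $I_j$ be the closed $\delta$-neighbourhood of $x_j$. Induction on $l\geq j$ gives
$$|(\psi_l\cdots\psi_{j+1})'|\le e^{-\chi(l-j)/4}\quad\text{on }I_j,$$
because the successive images of $I_j$ stay within distance $\delta$ of the points $x_l$.

For large $n$ there are good indices $j<l$ with $\operatorname{dist}(x_j,x_l)\le(1-e^{-\chi/4})\delta$. Then $\psi_l\cdots\psi_{j+1}$ is a contraction of $I_j$ into itself, and its fixed point is hyperbolic. $\square$

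**Theorem 5.1.** *Let $M$ be a circle or $[0,1]$.*

(i) *If no element of $\Gamma$ has a hyperbolic fixed point, then all extremals of all regular $\Gamma$-functionals belong to $C^\infty(M)$.*

(ii) *Otherwise, some quadratic regular $\Gamma$-functional has a minimizer which is not Lipschitz.*

*Proof.* (i) By Lemma 5.1, $\chi(\Gamma)=0$. On the circle we conclude by Theorem 3.1.

On the interval, let $L^{-1}$ be the Dirichlet inverse. The only point to check again is (8). Put $Sw=(w\circ\varphi_i)_i$, so that $S^*S=m$. For $F=(F^\eta,F^\xi)$, the function $v=L^{-1}D^*F$ satisfies
$$mv'=S^*F^\xi+c_0+\int_0^x(mv-S^*F^\eta),\qquad |c_0|+\|v\|_{1,2}\le C\|F\|_2 .$$
Hence $\Pi F=(Sv,Sv')$ differs from $\Pi_0F=(0,Sm^{-1}S^*F^\xi)$ by an operator which is bounded from $W^{s-1,q}$ to $W^{s,q}$ for $s\geq1$ and $2\le q<\infty$.

The operator $\Pi_0$ is an orthogonal projection in $L^2$ and is bounded in $L^4$. The chain rule gives (8) with $\Pi_0$ in place of $\Pi$ on the right side, and (7) follows. Proposition 3.1 and the first paragraph of the proof of Theorem 3.1 now apply without change.

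(ii) Replacing $\gamma$ by $\gamma^{\pm2}$, we may assume that $\gamma'>0$, $\gamma(x_0)=x_0$ and $\rho:=\gamma'(x_0)^{-1/2}<1$. The operator $Uw=\sqrt{\gamma'}\,w\circ\gamma$ is unitary on $L^2$. Therefore
$$w=\sum_{n\ge0}\rho^nU^n1=\sum_{n\ge0}\rho^n\sqrt{(\gamma^n)'}$$
belongs to $L^2$. Each term is continuous, positive, and equal to $1$ at $x_0$. So $w$ is not essentially bounded.

Let $\bar w$ be the mean of $w$, and let $\bar u$ be a primitive of $w-\bar w$, vanishing at the endpoints if $M=[0,1]$. The function
$$g=(1-\rho U)\bar u'=1-\bar w\,(1-\rho\sqrt{\gamma'})$$
is smooth, and $\bar u$ minimizes $\|u'-\rho Uu'-g\|_2^2$. With $\xi_1=u'$ and $\xi_2=u'\circ\gamma$, this functional has the integrand
$$\big(\xi_1-\rho\sqrt{\gamma'}\,\xi_2-g\big)^2+\tfrac{1-\rho^2}2\big(\gamma'\xi_2^2-\xi_1^2\big),$$
since the last term integrates to zero. Its quadratic part is at least $\frac12(1-\rho)^2(\xi_1^2+\gamma'\xi_2^2)$, so the functional is regular. $\square$

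## 6. Problems in dimension at least three

We use the example of Mooney and Savin [14, Thm. 1.2]. It consists of a smooth uniformly convex function $F$ on $2\times3$ matrices and a weak solution $U=(U_1,U_2):\mathbb R^3\to\mathbb R^2$ of $\operatorname{div}\nabla F(\nabla U)=0$. The map $U$ is homogeneous of degree one, smooth away from the origin, and not linear. Since $\nabla U$ is bounded, $F$ can be taken with bounded Hessian. One deviation is enough to store both components of $U$ in a scalar function.

**Theorem 6.1.** *Let $d\ge3$ and $\Gamma\ne\{\mathrm{id}\}$. Then some regular $\Gamma$-functional has a minimizer which is not $C^1$.*

*Proof.* Take $\varphi\in\Gamma\setminus\{\mathrm{id}\}$ and a closed coordinate ball disjoint from its image under $\varphi$. The ball contains an open set $N$ diffeomorphic to $B^3\times Y$, where $Y$ is a point if $d=3$ and $Y=S^{d-3}$ otherwise. Denote the points of $N$ by $(y,\sigma)$.

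Let $\zeta\in C_c^\infty(B^3)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ near $0$. Regard it as a function on $M$ supported in $N$, and put $\beta=1-\zeta-\zeta\circ\varphi^{-1}\ge0$. With $W=(u,u\circ\varphi)$, define the convex functional
$$J(u)=\int_N\zeta\,\big[F(\nabla_yW)+|\nabla_\sigma W|^2\big]\,dy\,d\sigma+\int_M\beta|\nabla u|^2dx .$$
Lemma 2.2 applies with $\varphi_1=\mathrm{id}$, $\varphi_2=\varphi$, $a_1=\varepsilon(\zeta+\beta)$ and $a_2=\varepsilon\zeta$, for small $\varepsilon>0$. Indeed $a=\varepsilon(\zeta+\beta+m_2\,\zeta\circ\varphi^{-1})>0$. So $J$ is regular.

Let $\bar u=\zeta U_1+(\zeta U_2)\circ\varphi^{-1}$. It is Lipschitz but not $C^1$, and the corresponding $W$ equals $\zeta U$ on $N$. The distribution $\operatorname{div}_y\big(\zeta\nabla F(\nabla_y(\zeta U))\big)$ vanishes near $y=0$, so it is a smooth function with compact support in $N$. The field $\beta\nabla\bar u$ is also smooth.

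Hence the first variation of $J$ at $\bar u$ has the form $v\mapsto\int hv$ with $h\in C^\infty(M)$. By convexity, $\bar u$ minimizes the regular $\Gamma$-functional $J_h$. $\square$

## 7. Application to problems with one deviation

When $\Gamma$ is cyclic, smoothness for smooth data already forces the growth condition.

**Theorem 7.1.** *Let $d\le2$ and let $\Gamma$ be generated by one diffeomorphism $\varphi$. All minimizers of all regular $\Gamma$-functionals are smooth if and only if $\|d\varphi^n\|_\infty=e^{o(|n|)}$ as $|n|\to\infty$.*

*Proof.* Sufficiency follows from Theorem 3.1. For necessity, take $\Phi=\{\varphi\}$ in (9), and let $g$ be a coordinate function of $\mathbb R^\nu$. By assumption, $R_\rho g$ is smooth for every $\rho\in[0,\rho_0]$. So for each $s$ there is $C_s$ such that the set of $\rho$ satisfying
$$|\langle R_\rho g,\phi_l\rangle|\le C_s\mu_l^{-s}\quad\text{for all }l$$
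has measure at least $\rho_0/2$.

Lemma 4.1 and Cauchy's estimates give $|\langle g\circ\varphi^n,\phi_l\rangle|\le C_s'\rho_0^{-n}\mu_l^{-\omega s}$ for $n\geq0$, with $\omega$ independent of $s$. Therefore $\|g\circ\varphi^n\|_{C^r}\le C_r\rho_0^{-n}$ for every $r$. Interpolation with the uniform bound in $C^0$ yields $\|d\varphi^n\|_\infty\le C_r'\rho_0^{-n/r}$ for every $r\geq1$. The same argument applies to $\varphi^{-1}$. $\square$

**Corollary 7.1.** *Let $\Gamma$ be generated by an orientation-preserving analytic diffeomorphism $\varphi$ of the circle with irrational rotation number. All extremals of all regular $\Gamma$-functionals are smooth. The minimizers of all analytic regular $\Gamma$-functionals are analytic if and only if $\varphi$ is analytically conjugate to a rotation.*

*Proof.* The map $\varphi$ has no periodic point, so Theorem 5.1 gives smoothness. By arc-length parametrization, $\varphi$ preserves an analytic metric exactly when it is analytically conjugate to a rotation. Apply Theorem 4.1. $\square$

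By the Herman-Yoccoz theorem, the conjugacy is analytic whenever the rotation number is Diophantine; the optimal arithmetic condition is given in [22]. Arnold [3] constructed analytic diffeomorphisms with irrational rotation number for which it is not. Each of these gives an analytic, uniformly convex, quadratic problem whose minimizer is smooth but not analytic.

**Remark 7.1.** All three behaviours occur on the two-torus when $\Gamma$ is generated by a matrix in $SL_2(\mathbb Z)$. If the matrix has finite order, analytic regular functionals have analytic extremals. If it is parabolic, extremals are always smooth, but some analytic regular functional has a nonanalytic minimizer. If it is hyperbolic, some regular functional has a nonsmooth minimizer. On the two-sphere, Theorem 4.1 gives analyticity for every finitely generated group of rotations, including free groups.

**Remark 7.2.** Smoothness cannot be expected for a smooth deviation $\varphi$ of a closed manifold which is not a diffeomorphism.

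If $\varphi$ has a critical point, then the image $\mu$ of the volume under $\varphi$ has no bounded density. So the Euler-Lagrange equation $(1-\Delta)u=\mu$ of $\|u\|_{H^1}^2-2\int u\circ\varphi$ has no smooth solution.

Otherwise $\varphi$ is a covering with at least two sheets, and $\|d\varphi^n\|_\infty\ge2^{n/d}$. The functional (9) with $\Phi=\{\varphi\}$ still has an integrand satisfying (2): in Lemma 2.2 the $a_i$ are constant, and one takes for $m_2$ the density of $\mu$. The proof of Theorem 7.1 then shows that its minimizer is not smooth for some $\rho$ and some coordinate function $g$.
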